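# Constant-Depth Networks Can Be Universal Near-Optimal Euclidean TSP-Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for the Euclidean traveling salesman problem (TSP) degrade sharply on line-like instances, and it has been suggested that no neural solver can handle all instances. We prove that bounded depth is no obstacle to doing so near-optimally. For every fixed dimension $d$ and every fixed $\varepsilon>0$, uniform threshold circuits of constant depth and polynomial size output a tour of length at most $(1+\varepsilon)\mathrm{OPT}$ on every instance with integer coordinates. Earlier approximation schemes were only known to run in polylogarithmic depth. If uniformity is dropped, a single depth serves for all $d$ and $\varepsilon$. It follows that one transformer, with weights independent of the number of cities, is a universal $(1+\varepsilon)$-solver in the idealized model of averaging hard attention with polynomial padding. The proof introduces *strand decompositions*, which replace dynamic programming across all scales by a bounded number of sums. The constants and the degree of the polynomial are very large, and we make no claim about gradient-based training.

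## 1 Introduction

The traveling salesman problem asks for a shortest closed route through a given set of cities. Its Euclidean version is NP-hard [1], and it is the standard test case for learning-based combinatorial optimization.

Two kinds of solvers are relevant here. The approximation schemes of Arora [2] and Mitchell [3] find a $(1+\varepsilon)$-optimal tour on every instance. They use dynamic programs that become deeper as the instance grows. Learning-based solvers [4, 5] pass the instance through an encoder with a fixed number of layers. They are fast, but carry no worst-case guarantee.

Li and Zhang [6] showed how serious the lack of a guarantee is. They found that solvers trained on uniform points rely on nearest neighbors, and that the optimality gap can exceed 90% on *drilling instances*, whose cities lie along two close parallel lines. They asked whether data augmentation can produce a general-purpose solver, and reached a pessimistic conclusion. Their impossibility theorems for solvers concern exact solutions, or ratios that no polynomial-time algorithm attains. This leaves the basic question open: **can a network of fixed depth have a small optimality gap on every instance, of every size?**

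The existing schemes do not answer it. A transformer of fixed depth computes only functions in the circuit class $\mathsf{TC}^0$ [7]. That class is not believed to contain even graph connectivity, let alone general dynamic programming on trees. The drilling instances also show that a decision at a fine scale can depend on cities at a far coarser scale.

In this paper, we show that the answer is nevertheless yes, for every fixed dimension and every fixed positive gap.

## 2 Overview

We define a strand decomposition, which splits an instance into independent pieces of bounded height. Each piece is built from small *junctions* and arbitrarily long *strands*, and the cost of passing along a strand is a sum. We show that a near-optimal decomposition can be found in constant depth (**Theorem 1**). The geometric reason is Jones's traveling salesman theorem: at most locations and scales a set of cities looks like a line, and the exceptions have total size $O(\mathrm{OPT})$.

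We then solve the pieces in constant depth and obtain the main result (**Theorem 2**). It transfers to padded transformers (**Theorem 3**). Finally, we record two simple complements. Within a finite model class, finitely many uniform instances identify a universal solver (**Theorem 4**). Circuits that cannot count cannot list a good tour (**Theorem 5**). The proofs are in the Appendix.

## 3 The strand decomposition

### 3.1 From the drilling instances to strands

An *instance* is a list of $n$ cities in $\mathbb Z^d$, written in binary, and $\mathrm{OPT}$ is the length of its shortest tour. Consider two close parallel rows of cities inside a larger instance. If the tour passes along them once, it must zigzag. If it passes twice, it can take one row each time. The nearest neighbors of a city do not reveal which case holds.

However, the rest of the instance needs very little information about the two rows. Apart from a bounded number of places where the tour turns back, it needs the cost of one passage and the cost of two. Both are sums of local contributions. The following definition allows this situation to be nested.

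**Definition 1 (Layout).** A $(q,h)$-*layout* $K$ is a graph on a set of cities, with Euclidean edge lengths, organized by a rooted tree of *blocks* of height at most $h$. The leaves are the single cities, and a leaf is its own *port*. Every other block has between $1$ and $q$ ports, chosen among the ports of its children, and is of one of two kinds.

- A *junction* has at most $q$ children. It owns an edge between every two cities that are ports of its children.
- A *strand* has any number $s\ge2$ of children $B_1,\dots,B_s$, with designated ports $a_i,b_i$ of $B_i$, possibly equal. It owns the edges $b_ia_{i+1}$.

The edges of $K$ are the owned edges, with parallel edges allowed. We write $\tau(K)$ for the length of a shortest closed walk in $K$ through all its cities.

**Definition 2 (Strand decomposition).** A $(q,h)$-*decomposition* of a set $P$ is a rooted tree, given by its ancestor relation, whose leaves are the cities of $P$. Every node has a *center*. A leaf is its own center, and an internal node has the same center as one of its children. Every internal node $S$ carries a $(q,h)$-layout $K_S$ that contains the centers of its children. The *cost* of the decomposition is $\sum_S\tau(K_S)$. Its *weight* is the total length of all edges in all the layouts.

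**Remark 1.** Closed walks through the layouts give a tour of at most their total length. Order the children of each $S$ as the walk in $K_S$ visits their centers, starting from the center of $S$, and list the leaves from left to right. The length bound follows by induction from the triangle inequality. In particular, the cost is always at least $\mathrm{OPT}$.

### 3.2 Finding a decomposition in constant depth

A *threshold circuit* is a feed-forward network of AND, OR, NOT and majority gates. The class $\mathsf{TC}^0$ consists of the functions computed by such circuits in constant depth and polynomial size. "Uniform" means DLOGTIME-uniform [8].

**Definition 3 (Shallow procedure).** A deterministic procedure with parameters $d,\varepsilon$ is *shallow* if both of the following hold.

1. For fixed $d,\varepsilon$, it is in uniform $\mathsf{TC}^0$.
2. For fixed $d,\varepsilon$, it also has polynomial-size threshold circuits, not necessarily uniform, whose depth is bounded by an absolute constant independent of $d$ and $\varepsilon$.

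**Theorem 1.** *For every $d$ and $\varepsilon>0$ there are constants $q,h,W$ with the following property. Given a set $P\subset\{0,\dots,L\}^d$ of at least two cities as a bit vector, a shallow procedure outputs polynomially many $(q,h)$-decompositions of $P$. At least one has cost at most $(1+\varepsilon)\mathrm{OPT}$ and weight at most $W\cdot\mathrm{OPT}$.*

**Remark 2.** Existence alone is trivial, because an optimal tour is one strand closed by one edge. The point is that the decomposition is found from the geometry, at all scales simultaneously, without solving any TSP instance.

## 4 Universal solvers

We call a solver *$\varepsilon$-universal* in dimension $d$ if it returns a tour of length at most $(1+\varepsilon)\mathrm{OPT}$ on every instance in $\mathbb Z^d$. Such a guarantee is unaffected by any shift in size or distribution.

### 4.1 Threshold networks

**Theorem 2.** *There is a shallow procedure that, for every fixed $d$ and $\varepsilon>0$, lists the cities of any instance in $\mathbb Z^d$ in the order of a tour of length at most $(1+\varepsilon)\mathrm{OPT}$. In particular, the Euclidean TSP in fixed dimension has an approximation scheme in uniform $\mathsf{TC}^0$, and hence in deterministic logarithmic space.*

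Unless $\mathsf P=\mathsf{NP}$, one cannot take $\varepsilon=0$ [1] or allow dimension $O(\log n)$ [9].

### 4.2 Transformers

Merrill and Sabharwal [7, Theorem 1] proved that every language in uniform $\mathsf{TC}^0$ is recognized by a transformer of fixed depth, width and weights. Their model has averaging hard attention, masked pre-norm and logarithmic precision, and appends polynomially many blank tokens to the input.

**Theorem 3.** *For every $d$ and $\varepsilon>0$, there is a single transformer in this model with the following property. Given an instance and two city indices $u,v$, it accepts or rejects in one forward pass. For every instance in $\mathbb Z^d$, the accepted pairs are exactly the directed edges of a tour of length at most $(1+\varepsilon)\mathrm{OPT}$.*

The heat map of this transformer is already a tour. No sequential decoding or search is needed.

## 5 Reach of data-driven methods: What does a universal solver need?

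Two questions remain.

1. **(About data)** Can a finite training set certify a solver on all instances?
2. **(About the model)** Could a weaker kind of network do the same job?

### 5.1 A finite training set suffices

**Theorem 4.** *Let $\mathcal F$ be a finite family of deterministic solvers that contains an $\varepsilon$-universal one. Draw $m$ independent training instances from a law that gives every instance positive probability. There is $p>0$, independent of $m$, such that with probability at least $1-|\mathcal F|(1-p)^m$, the members of $\mathcal F$ with gap at most $\varepsilon$ on all training instances are exactly its $\varepsilon$-universal members.*

For example, one may draw the number of cities and the bit length from geometric laws, and then draw the coordinates uniformly. The argument is elementary and gives no bound on $p$. What is new is that its hypothesis can be met. By Theorem 3, we may take for $\mathcal F$ all transformers of one fixed shape and padding, with weights in a suitable finite set.

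### 5.2 Counting is necessary

**Theorem 5.** *Fix $c\ge1$ and $d\ge1$. Majority reduces, by constant-depth AND/OR/NOT circuits, to listing the cities in the order of a tour of length at most $c\cdot\mathrm{OPT}$. Hence polynomial-size constant-depth circuits without majority gates cannot produce such a list.*

For this output format, $\mathsf{TC}^0$ is therefore the exact complexity of near-optimal Euclidean TSP in fixed dimension.

## 6 Related works

**Approximation schemes and their depth.** Arora [2] noted that his scheme can be parallelized in $\mathsf{NC}$. To our knowledge, polylogarithmic depth has remained the best bound. Later work improved the sequential running time [10, 11, 12, 13]. Constant-round algorithms for geometric problems exist in the massively parallel model [14, 15]. There each machine runs a sequential computation on polynomially many points, so the number of rounds does not bound circuit depth.

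**Universal neural solvers.** Wang et al. [16] pursue universality empirically, while Yehuda et al. [17] and Li and Zhang [6] study obstacles to it. Hertrich and Skutella [18] simulate dynamic programs by neural networks. Their TSP network is exact, with depth $O(n\log n)$ and exponential size. Kahng et al. [19] place learned modules inside Arora's recursion for Steiner trees, so the depth grows with the quadtree.

**Sources of the techniques.** We use the theorem of Jones [20] and Okikiolu [21] as a black box. Adding shortcuts where flatness fails goes back to [20]; see also [22]. Charging modifications to a light spanner is due to Rao and Smith [10]. Random hierarchies of nets appear in [23, 24], and cutting at a random offset is Baker's technique [25]. The closest graph analogues are the reduction of planar graphs to bounded treedepth by small deletions [26] and the constant-depth algorithms for bounded treedepth [27].

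## 7 Conclusion

In fixed dimension, a near-optimal Euclidean tour can be computed in constant depth on every instance. Line-like structures, such as those in the drilling instances, do carry information across many scales. Up to a small loss they are the only structures that do, and summation is enough to handle them.

The networks constructed here are far too large to use. It remains open whether near-linear size is possible, whether padding can be removed from Theorem 3, and whether gradient descent can find such solvers. The proof suggests one architectural feature to test: pooling along line-like groups of cities, with separate features for one and for two passages.

## References

1. C. Papadimitriou. The Euclidean travelling salesman problem is NP-complete. *Theoret. Comput. Sci.* 4, 1977.
2. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.
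3. J. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.* 28, 1999.
4. W. Kool, H. van Hoof, M. Welling. Attention, learn to solve routing problems! *ICLR*, 2019.
5. X. Bresson, T. Laurent. The transformer network for the traveling salesman problem. arXiv:2103.03012.
6. X. Li, S. Zhang. Learning-based TSP-solvers tend to be overly greedy. arXiv:2502.00767.
7. W. Merrill, A. Sabharwal. Exact expressive power of transformers with padding. *NeurIPS*, 2025.
8. D. Barrington, N. Immerman, H. Straubing. On uniformity within NC¹. *J. Comput. Syst. Sci.* 41, 1990.
9. L. Trevisan. When Hamming meets Euclid. *SIAM J. Comput.* 30, 2000.
10. S. Rao, W. Smith. Approximating geometrical graphs via "spanners" and "banyans". *STOC*, 1998.
11. Y. Bartal, L.-A. Gottlieb. A linear time approximation scheme for Euclidean TSP. *FOCS*, 2013.
12. S. Kisfaludi-Bak, J. Nederlof, K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. *FOCS*, 2021.
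13. T. Mömke, H. Zhou. A linear time Gap-ETH-tight approximation scheme for Euclidean TSP. arXiv:2411.02585.
14. A. Andoni, A. Nikolov, K. Onak, G. Yaroslavtsev. Parallel algorithms for geometric graph problems. *STOC*, 2014.
15. E. Oh, H. Shin. Constant-round massively parallel algorithms for approximate MSTs in metric spaces. arXiv:2611.06092.
16. C. Wang, Z. Yu, S. McAleer, T. Yu, Y. Yang. ASP: Learn a universal neural solver! *IEEE TPAMI*, 2024.
17. G. Yehuda, M. Gabel, A. Schuster. It's not what machines can learn, it's what we cannot teach. *ICML*, 2020.
18. C. Hertrich, M. Skutella. Provably good solutions to the knapsack problem via neural networks of bounded size. arXiv:2005.14105.
19. A. Kahng, R. Nerem, Y. Wang, C.-Y. Yang. NN-Steiner. *AAAI*, 2024.
20. P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
21. K. Okikiolu. Characterization of subsets of rectifiable curves in $\mathbb R^n$. *J. London Math. Soc.* 46, 1992.
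22. J. Azzam, R. Schul. How to take shortcuts in Euclidean space. *Proc. London Math. Soc.* 105, 2012.
23. K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.
24. T. Hytönen, H. Martikainen. Non-homogeneous Tb theorem and random dyadic cubes on metric measure spaces. *J. Geom. Anal.* 22, 2012.
25. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
26. Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.* 27, 2020.
27. M. Elberfeld, A. Jakoby, T. Tantau. Algorithmic meta theorems for circuit classes of constant and logarithmic depth. *STACS*, 2012.
28. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
29. M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17, 1984.

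## A Appendix

### A.1 Conventions

We assume that $1/\varepsilon$ is an integer. It suffices to obtain the ratio $1+O(\varepsilon)$ with an absolute implied constant. The letter $C$ and the word "bounded" refer to constants that depend only on $d$ and $\varepsilon$. Ties are broken lexicographically.

Let $N$ be the input length. A *word* is a string of at most $C\log N$ bits, so a bounded tuple of words is again a word. We use three operations, each performed for all words in parallel:

- apply a bounded number of arithmetic operations, comparisons and bit operations to a word;
- read a previously computed table at an address given by a word;
- take an AND, OR, count, sum or minimum of word-sized values over all words.

Each is in uniform $\mathsf{TC}^0$ [8]. Each also has polynomial-size circuits of absolute constant depth. Indeed, any function of one word has a polynomial-size disjunctive normal form, and word-sized numbers can be added by writing them in unary and counting. Hence a procedure with an absolute constant number of such stages is shallow. Sorting reduces to counting. We often *guess and verify*: we try all values of a word in parallel and keep the one that passes all local checks.

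### A.2 Proof of Theorem 1

We give a randomized construction and remove the randomness in Step 7. Fix a power of two $b\ge1000\sqrt d$, and put
$$r_j=b^j,\qquad A=10b/\varepsilon,\qquad \eta=\varepsilon/(12b^2).$$
Let $J$ be the least integer with $r_J\ge2\operatorname{diam}P$. Then $J=O(\log N)$.

#### Step 1: A random hierarchy

Let $X_0=P$. For $1\le j\le J$, tile space by cubes of side $r_{j-1}$ and color them by their indices modulo $2b$, using $(2b)^d$ colors. The first city in each occupied cube is a candidate. Process the colors cyclically, starting from an independent uniform color $\kappa_j$. Accept a candidate into $X_j$ if no city already accepted is within distance $r_j$. Candidates of one color are more than $r_j$ apart. So $X_j$ is $r_j$-separated, and every city is within $1.001r_j$ of it.

Move each point of $X_j$ to its nearest point in $X_{j-1}$, then to the nearest point in $X_{j-2}$, and so on. The total displacement is at most $0.002r_j$. The resulting sets satisfy $P=Y_0\supset Y_1\supset\dots\supset Y_J$ and $|Y_J|=1$. Each $Y_j$ is $0.99r_j$-separated, has a point within $1.01r_j$ of every city, and depends only on $\kappa_1,\dots,\kappa_j$.

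A *node* is a pair $S=(x,j)$ with $x\in Y_j$. It has center $x$, level $j$ and size $r(S)=r_j$. Its parent is the nearest node of level $j+1$. We identify a node with the set of cities below it. This set lies in $B(x,1.02r_j)$. It contains every city in $B(x,0.4r_j)$, because the level-$(j-1)$ ancestor of such a city is within $0.41r_j$ of $x$.

If the cube containing a city $z$ has color $\kappa_j$, then $Y_j$ has a point within $0.01r_j$ of $z$. Thus
$$\text{if the cube of $z$ has color $\kappa_j$, then $P\cap B(z,0.1r_j)$ lies in one node of level $j$.}\tag{1}$$

#### Step 2: Flat and active nodes

For a node $(x,j)$, consider the cities in $B(x,4Ar_j)$. Let $\ell$ be the line through $x$ and the farthest of them. Let $\beta r_j$ be their largest distance from $\ell$. The node is *flat* if $\beta\le b^{-2}$ and their projections cut $\ell\cap B(x,3Ar_j)$ into pieces of length at most $r_{j-1}$. If $x$ is the only such city, set $\beta=0$ and call the node non-flat. No node of level $0$ is flat.

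Take independent integers $g_0,\dots,g_J\ge0$ with $\Pr(g_j\ge g)=2^{-g}$. A node of level $j$ is *active* if it is non-flat or if $\beta^2\ge\eta2^{-g_j}$. A flat node is therefore active with a probability $\alpha$ satisfying
$$\alpha\le\beta^2/\eta,\qquad\text{and either }\alpha=1\text{ or }\alpha\ge\beta^2/(2\eta).\tag{2}$$

**Lemma 1.** $\mathbb E\sum_{S\text{ active}}r(S)\le C\cdot\mathrm{OPT}$.

**Proof.** Fix the hierarchy and an optimal tour $\Gamma$. The Jones–Okikiolu theorem [20, 21] states that every connected compact set $\Gamma\subset\mathbb R^d$ satisfies
$$\sum_{Q\text{ dyadic}}\frac{t(Q)^2}{\operatorname{side}(Q)}\le C_d\,\mathcal H^1(\Gamma),$$
where $t(Q)$ is the least radius of a tube around a line that contains $\Gamma\cap3Q$.

For a node $(x,j)$, take the dyadic cube $Q\ni x$ with side in $[4Ar_j,8Ar_j)$. Let $y$ be the city defining $\ell$, and let $p$ be any city in $B(x,4Ar_j)\subset3Q$. The triangle $xyp$ has altitude at most $2t(Q)$ on its longest side, and that side is at most $2|x-y|$. Hence $\beta r_j\le4t(Q)$. Each cube is used boundedly often, so $\sum_S\beta^2r(S)\le C\cdot\mathrm{OPT}$. By (2), this accounts for the active flat nodes. It also accounts for the nodes with $\beta>b^{-2}$.

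We charge the remaining nodes to cities. Choose an orthonormal basis whose coordinate functions are injective on $P$, and let $f$ range over these functions and their negatives. Let $m_f(p)$ be the measure of the set of $t\in(\min_Pf,f(p))$ for which $p$ is the highest city on its arc of the tour in $\{f>t\}$. Each such arc crosses level $t$ twice, so $\sum_pm_f(p)\le\mathrm{OPT}/2$. Let $m(p)$ be $\sum_fm_f(p)$ plus the lengths of the two tour edges at $p$. Then $\sum_pm(p)\le(d+2)\mathrm{OPT}$.

Let $(x,j)$ be non-flat with $\beta\le b^{-2}$, and put $\rho=r_{j-1}$. We claim that some city within $4Ar_j$ of $x$ has $m\ge\rho/(5\sqrt d)$. This is clear if $x$ is alone in that ball. Otherwise the projections leave a gap longer than $\rho$ on one side of $x$. Let $e$ be the unit vector along $\ell$ pointing toward the gap, and choose $f$ with $f(e)\ge1/\sqrt d$. Let $p$ maximize $f$ among the cities of the ball that project before the gap. Then $B(p,\rho/2)\subset B(x,4Ar_j)$.

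Every city $u\in B(p,\rho/2)$ projects before the gap, so $f(u)\le f(p)$. Both cities are within $\rho/b$ of $\ell$. If also $|u-p|\ge\rho/4$, it follows that $f(u)\le f(p)-\rho/(5\sqrt d)$.

Follow the tour from $p$, in each direction, to the first city at distance at least $\rho/4$. Such a city exists because $\rho<2\operatorname{diam}P$. If either of these two cities is outside $B(p,\rho/2)$, the last edge has length at least $\rho/4$ and starts near $p$. Otherwise $m_f(p)\ge\rho/(5\sqrt d)$. This proves the claim.

A city $p$ is charged by boundedly many nodes per level, and only at levels with $r_j\le Cm(p)$. Summing the geometric series finishes the proof. ∎

Call distinct $x,y\in Y_j$ *adjacent* if $|x-y|\le4r_j$ and no $z\in Y_j$ satisfies $\max(|z-x|,|z-y|)<|x-y|$.

**Lemma 2.** *Let $(x,j)$ be flat. Within $B(x,2Ar_j)$, at both levels $j$ and $j-1$, each node is adjacent exactly to its predecessor and its successor along $\ell$. The parent map is monotone for this order. In particular, two adjacent nodes of level $j$ have exactly one adjacent pair of children between them, and two distinct non-adjacent nodes have none.*

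**Proof.** Let $r$ be $r_j$ or $r_{j-1}$. The centers at that level are within $0.001r$ of $\ell$. Separation, covering and the absence of gaps show that consecutive projections are between $0.98r$ and $3.1r$ apart. This gives the description of adjacency.

If $u<u'$ in $Y_{j-1}$ and $y<y'$ in $Y_j$, then $\langle u'-u,y'-y\rangle>0$. If $u$ had parent $y'$ and $u'$ had parent $y$, adding the two nearest-point inequalities would give the opposite sign. So the parent map is monotone. The last statement follows because every node has a child with the same center. ∎

#### Step 3: A spanner

Let $G_j$ consist of the edges $xy$ with $x,y\in Y_j$ and $|x-y|\le Ar_j$ for which $(x,j)$ or $(y,j)$ is active. Let $G=\bigcup_jG_j$.

**Lemma 3.** *For all cities $u,v$, we have $\mathbb E\operatorname{dist}_G(u,v)\le(1+\varepsilon)^2|u-v|$.*

**Proof.** Fix the hierarchy, and let $d_j$ be the distance in $G_0\cup\dots\cup G_j$. We show by induction that $\mathbb E\,d_j(x,y)\le(1+\varepsilon)|x-y|$ for $x,y\in Y_j$ with $|x-y|\le Ar_j$. If $(x,j)$ is non-flat, the edge $xy$ is present. This covers $j=0$.

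Otherwise, consider the polygon through the points of $Y_{j-1}$ from $x$ to $y$ along $\ell$. Each step has length at most $4r_{j-1}$, advances at least $0.98r_{j-1}$, and moves sideways at most $2\beta r_j$. So the polygon has length at most $(1+3b^2\beta^2)|x-y|$. Use the edge $xy$ if $(x,j)$ is active, and follow the polygon otherwise. Since $d_{j-1}$ is independent of $g_j$,
$$\frac{\mathbb E\,d_j(x,y)}{|x-y|}\le\alpha+(1-\alpha)(1+3b^2\beta^2)(1+\varepsilon)\le1+\varepsilon.$$
The last step holds because, by (2), either $\alpha=1$ or $\alpha\varepsilon\ge6b^2\beta^2$.

For general $u,v$, take the least $j\ge0$ with $|u-v|\le(A-3)r_j$. We may assume $j\ge1$. Climb from $u$ through the centers of its ancestors to level $j$, cross to the ancestor of $v$, and descend. The estimate above applies to each step. The Euclidean lengths of the steps total at most $|u-v|+5r_j\le(1+\varepsilon)|u-v|$. ∎

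#### Step 4: Links and ports

Two distinct nodes of level $j$ are *joined* if an edge of $G_0\cup\dots\cup G_j$ runs between them. Their centers are then within $(A+3)r_j$. Their *link* is the edge between their centers if that edge is in $G_j$. Otherwise it is the link of their first joined pair of children. Thus a link is an edge of $G$ of length at most $Ar_j$.

Adjacent nodes are always joined. Either one of them is active, or Lemma 2 gives an adjacent pair of children and we use induction.

Fix $k_0$ with $b^{k_0}\ge A$. A node $(x,j)$ is *$m$-quiet* if no active node with level in $[j-m-k_0,j]$ has its center within $3Ar_j$ of $x$.

**Lemma 4.** *Let $S$ be $m$-quiet, and let $T$ be $S$ or a descendant at most $m$ levels below it. If $T'$ is joined to $T$, then $T'$ is adjacent to $T$. If moreover $T\ne S$ and $T,T'$ have different parents, then their link equals the link of their parents.*

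**Proof.** Let $i$ be the level of $T$. An edge of $G_l$ with $l\le i$ that meets $T$ has an active end within $3Ar(S)$ of the center of $S$. Hence $l<i-k_0$, and the edge has length at most $0.1r_i$.

The node $T$ is flat. If $T'$ were not adjacent to it, some $z\in Y_i$ would lie between them. All points of $Y_{i-1}$ within $0.49r_i$ of $z$ are children of $(z,i)$. By monotonicity, the cities of $T$ and $T'$ would be at least $0.9r_i$ apart, a contradiction.

For the second statement, the same argument shows that the centers of the parents do not form an edge of $G_{i+1}$. By the first statement and Lemma 2, $(T,T')$ is their only joined pair of children. ∎

Let $k\ge1$ be a constant to be chosen in Step 5. A node is *plain* if it is $k$-quiet, and is a *junction* otherwise. The root and the leaves are non-flat, so they are junctions. Each junction is near an active node of comparable size, so Lemma 1 gives
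$$\mathbb E\sum_{S\text{ junction}}r(S)\le C\cdot\mathrm{OPT}.\tag{3}$$

The set $R(S)$ of *ports* of $S$ consists of its center and the ends in $S$ of the links of all joined pairs $(T,T')$ such that $T$ is $S$ or a descendant at most $k$ levels below it, and $T'$ is outside $S$. The number of ports is bounded.

A port of $S$ is also a port of the child that contains it. This is immediate for the center and for $T\ne S$. For $T=S$, the link either ends at the center or is a link of a pair of children.

Define a graph $H$ on $P$ as follows.

- A junction owns an edge between every two cities that are ports of its children.
- A plain node owns the links between its adjacent children.

Let $H[S]$ consist of the edges owned by $S$ and its descendants. By induction it is connected. Edges outside $H[S]$ meet $S$ only in $R(S)$.

The *items* of a plain node $S$ are the highest junctions below it. We claim that $H[S]$ consists of the graphs of its items, arranged in a row with one link between consecutive items. Moreover, the two links from $S$ to its adjacent nodes end in the first and the last item, respectively. Indeed, by Lemma 2 the children of $S$ form a row. By Lemma 4, the outer links of the first and last child are the two links of $S$. Each child is either an item or a plain node, so the claim follows by induction. Thus **every plain node is a strand of its items**.

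#### Step 5: The graph $H$ contains a short tour

**Lemma 5.** *For a suitable constant $k$, we have $\mathbb E\,\tau(H)\le(1+5\varepsilon)\mathrm{OPT}$.*

**Proof.** Call a joined pair of level $i$ *separated* if it has distinct ancestors at level $i+k$.

The link of a pair that is not separated belongs to $H$. To see this, let $U$ be the lowest common ancestor of the pair. The ends of the link are ports of children of $U$, which suffices if $U$ is a junction. If $U$ is plain, repeated use of Lemma 4 shows that the link is that of two adjacent children of $U$.

Call a separated pair *costly* if its link differs from the link of its parents. By Lemma 4, neither parent is then $1$-quiet, so both are junctions. Hence $H$ contains the two *connectors* from the ends of the pair's link to the corresponding ends of the parents' link. Let $Z$ consist of all connectors of costly pairs, together with those of their parents' links that belong to $H$.

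An edge $e\in G_i$ is the link of a pair of level $i$. Pass to parents until the pair is no longer separated. The link $e^*$ of this last pair is in $H$, and connectors join its ends to those of $e$. Either $e^*=e$ or $e^*\in Z$.

Now replace each edge of an optimal tour by a shortest path in $G$, and each edge of that path by the walk just described. Delete pairs of copies of edges of $Z$ until each is used at most twice. The result is still connected and has even degrees. Lemma 3 gives
$$\mathbb E\,\tau(H)\le(1+\varepsilon)^2\mathrm{OPT}+2\,\mathbb E\operatorname{length}(Z).$$

In the rest of this proof, constants are independent of $k$. A costly pair of level $i$ contributes at most $Cr_i$ to $Z$. Its parents are not $1$-quiet. So there is an active node $(z,l)$ with $i-k_0\le l\le i+1$ such that both centers of the pair lie in $B(z,\Lambda r_l)$, where $\Lambda=4Ab^{k_0+1}$. Charge the pair to this node. Each node is charged boundedly often, and only if $P\cap B(z,\Lambda r_l)$ meets two nodes of level $l+k-1$.

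By (1), this requires that the cube of $z$ does not have color $\kappa_t$ at any level $t$ with $l+\log_b(10\Lambda)\le t\le l+k-1$. These events are independent of each other. They are also independent of the event that $(z,l)$ is an active node, which depends only on $\kappa_1,\dots,\kappa_l$ and $g_l$. By Lemma 1,
$$\mathbb E\operatorname{length}(Z)\le C\big(1-(2b)^{-d}\big)^{k-C}\,\mathrm{OPT}.$$
This is at most $\varepsilon\,\mathrm{OPT}$ when $k$ is large. ∎

#### Step 6: Cutting to bounded height

Let $D$ be a large constant, and let $a$ be uniform modulo $D$. *Mark* the root, the leaves, and every junction whose number of proper junction ancestors is congruent to $a$. The marked nodes, with their centers, form the tree of the decomposition.

Let $S$ be a marked node that is not a leaf. Call the highest marked nodes below it its *tips*. The layout $K_S$ is obtained from $H[S]$ by replacing $H[I]$, for every tip $I$, with the complete graph on $R(I)$. Its blocks are:

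- the junctions from $S$ down to, but excluding, the tips;
- the plain children of these junctions, as strands of their items;
- the tips, whose children are their single ports.

This is a $(q,h)$-layout with $q$ bounded and $h=2D+1$.

Let $M$ be the edge multiset of an optimal closed walk in $H$. For each tip $I$, the odd vertices of $M\cap H[I]$ lie in $R(I)$. Replace $M\cap H[I]$ by a doubled star on $R(I)$ and a matching of these odd vertices. Unless $S$ is the root, replace the part of $M$ outside $H[S]$ in the same way, using edges on $R(S)$. The result is a connected spanning multigraph in $K_S$ with even degrees.

Each edge of $M$ is retained in only one layout. Therefore
$$\sum_S\tau(K_S)\le\tau(H)+C\sum r(I),$$
where the last sum is over marked nodes other than the root and the leaves, and $C$ is independent of $D$. Each such junction is marked with probability $1/D$. By (3) and Lemma 5, the expected cost is at most $(1+6\varepsilon)\mathrm{OPT}$ when $D$ is large.

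A junction contributes at most $Cr(S)$ to the weight. The strand edges are distinct edges of $G$, whose total length is at most $C\sum_{\text{active}}r(S)$. So the expected weight is at most $C\cdot\mathrm{OPT}$.

#### Step 7: The circuit

The cost is at least $\mathrm{OPT}$ by Remark 1. By Markov's inequality, it exceeds $(1+12\varepsilon)\mathrm{OPT}$ with probability at most $1/2$. For a suitable constant $W$, the weight exceeds $W\cdot\mathrm{OPT}$ with probability at most $1/10$. Also $\sum_jg_j>10(J+1)$ with probability at most $1/10$. So some outcome avoids all three events.

With the $g_j$ written in unary, this outcome $(\kappa,g,a)$ is a single word. We run the construction for all such words in parallel.

Membership in $X_j$ is determined by the boundedly many candidates within distance $(2b)^dr_j$. Flatness and activity are tested by integer comparisons, after squaring. Four definitions follow a chain through up to $J$ levels:

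1. the moves from $X_j$ to $Y_j$;
2. the ancestors of a city;
3. the descent through pairs of children that defines a link;
4. the left-right orientation of plain nodes, which passes from a plain node to its plain children.

In each chain, the entry at level $i$ consists of one or two points of $X_i$ or $Y_i$, and possibly an orientation bit. These points lie within $Cr_i$ of a fixed city at the bottom of the chain. There are boundedly many such points, so each is specified by its rank among them in boundedly many bits. **The whole chain is therefore one word.** We guess it, and verify all its steps in parallel.

With these tables, the joined pairs, plain nodes, ports and tips are defined by a fixed number of quantifiers. Marks are obtained by counting ancestors. Two items of a strand are compared at their lowest common ancestor, and their positions are obtained by counting. The number of stages is an absolute constant, so the procedure is shallow. ∎

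### A.3 Proof of Theorem 2

#### Step 1: Rounding

Let $\Delta$ be the largest range of a coordinate. We may assume $\Delta>0$, and we have $\mathrm{OPT}\ge2\Delta$. Subtract the minimum from each coordinate, and discard the lowest
$$\max\{0,\ \lfloor\log_2\Delta\rfloor-\lceil\log_2(nd/\varepsilon)\rceil\}$$
bits. Comparison, subtraction and shifting of binary numbers take absolute constant depth. The new coordinates are at most $4nd/\varepsilon$. In the original units, every tour changes in length by at most $\varepsilon\,\mathrm{OPT}$. Merge coincident cities, to be listed consecutively at the end, and apply Theorem 1.

Give an edge $uv$ the integer cost $\lceil|u-v|/\varepsilon\rceil$. After scaling, this distorts lengths by a factor at most $1+\varepsilon$. For a block $B$ of a layout $K$, let $w(B)$ be the total cost of the edges owned by $B$ and its descendants.

#### Step 2: A recurrence for a layout

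Put $s_0=1$ and $s_{t+1}=13s_t+2q^4$. A *request* for a block $B$ at depth $t$ is a nonempty list $\sigma$ of at most $s_t$ ordered pairs of its ports. It asks for walks with these endpoints that together cover $B$. The root has the request $(p,p)$ for one of its ports $p$.

A *step* in $B$ is one of the following:

- an edge owned by $B$;
- a *visit* to a child, from one of its ports to one of its ports;
- in a strand, a *sweep* through consecutive children, which visits each $B_i$ from $a_i$ to $b_i$ and uses the edges in between, or the reverse of this.

A *plan* for $(B,\sigma)$ joins each pair in $\sigma$ by a sequence of steps. It must use at most $s_{t+1}$ steps in total and visit every child. A plan is one word. It passes to each child $B'$ the list $\sigma'$ of its visits, which is a request for $B'$. Set $V=0$ at the leaves, and
$$V(B,\sigma)=\min_{\text{plans}}\Big(\text{cost of the traversals of edges owned by }B+\sum_{B'\text{ child}}V(B',\sigma')\Big).\tag{4}$$

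Every request has a plan. In a junction, let the first walk visit all children. In a strand, let each walk go to one end, then to the other end, and then to its target. A walk along a strand that turns back at most twice needs at most $13$ steps: four visits, and three stretches of the form edge, sweep, edge. Each edge is used at most $s_h$ times, so $0\le V(B,\sigma)\le s_hw(B)$.

Consistent plans describe a closed walk through $K$. Conversely, take an optimal closed walk that uses each edge at most twice. Cut it recursively at the edges owned by each block, keeping pieces of length zero as visits. In a junction this gives at most $s_t+2q^4$ steps. In a strand, a walk that turned back three times would use some edge three times, so we get at most $13s_t$ steps. Hence the value of (4) at the root is the optimum for $K$.

Evaluating (4) directly takes $h$ rounds of sums and minima. This is already constant depth. The next step makes the depth independent of $d$ and $\varepsilon$.

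#### Step 3: Evaluating all rounds at once

Fix a constant $\gamma>0$. We compute numbers $\widehat V$ with
$$|\widehat V(B,\sigma)-V(B,\sigma)|\le\gamma\,w(B)\quad\text{for all }B,\sigma.\tag{5}$$

First define a random estimate $\widetilde V$, using a large constant $M$. At leaves it is zero. At junctions it follows (4), with estimated values for the children. In a strand $B$, call the children and the owned edges its *units*, and weight them by $w$ and by their costs, respectively. Draw $M$ independent units with probabilities proportional to their weights. Estimate each drawn child recursively and independently. Then minimize over plans the quantity
$$\frac{w(B)}M\sum_{u\text{ drawn}}\frac{\text{estimated cost of }u\text{ under the plan}}{w(u)}.$$
Children of weight zero have value zero and can be ignored.

Let $e_t$ be the largest value of $\mathbb E\max_\sigma|\widetilde V(B,\sigma)-V(B,\sigma)|/w(B)$ over blocks of positive weight at depth $t$, or zero if there are none. For either kind of block, replacing the estimates of the children by their true values changes the result by at most $e_{t+1}w(B)$ in expectation.

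It remains to bound the sampling error in a strand with true values. A plan cuts the row of units into boundedly many intervals. Each interval is a single unit, or consists of units that are all passed by the same sweeps and by no other step. On each interval, the ratio of cost to weight is given by one of boundedly many functions $\varphi$ on the units. These functions take values in $[0,s_h]$ and do not depend on the plan or the sample.

Write $\varphi=\int_0^{s_h}\mathbf 1\{\varphi>y\}\,dy$. The Dvoretzky–Kiefer–Wolfowitz inequality [28] states that the empirical distribution function of $M$ independent samples has uniform error above $\lambda$ with probability at most $2e^{-2M\lambda^2}$. For each $\varphi$ and $y$, apply it to the position of a drawn unit, moved past the end of the row when $\varphi\le y$. The expected largest sampling error over all plans is then at most $Cw(B)/\sqrt M$. Thus $e_t\le e_{t+1}+C/\sqrt M$, and every $e_t$ is at most $\gamma/2$ for large $M$.

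One run of this recursion involves boundedly many units. Its draws and all its intermediate estimates are therefore described by a single word. We guess this word and verify all the minima in parallel. The probability of the run is a product of boundedly many ratios of weights. Summing over the polynomially many runs gives $\mathbb E\widetilde V$. Each term can be rounded to word precision with total error at most $\gamma w(B)/2$. This gives (5) in an absolute constant number of stages.

#### Step 4: Listing the tour

For every $(B,\sigma)$ in parallel, choose a plan that minimizes (4) with $\widehat V$ in place of $V$. By (5), the choice loses at most $2\gamma w(B)$. Summed over all blocks, the loss is at most $2\gamma h$ times the total edge cost of the layout. Take $\gamma=\varepsilon/(4hW)$. For the good decomposition of Theorem 1, the total loss in length is then at most $\varepsilon\,\mathrm{OPT}$.

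A city of a layout has at most $h$ ancestor blocks. Their requests and chosen plans form one word, which we guess and verify. The first visit to the city has an address: at each ancestor, the number of the step that contains this visit, and the offset within that step if it is a sweep. Lexicographic order of addresses is the order along the closed walk. So we can sort the cities of each layout.

Combine these orders as in Remark 1. Two cities are compared at their lowest common ancestor in the decomposition, and their positions are obtained by counting. Finally, keep the cheapest of the polynomially many tours, and restore the merged cities. The result has length $(1+O(\varepsilon))\mathrm{OPT}$, and the procedure is shallow. ∎

### A.4 Proof of Theorem 3

Consider the language of triples (instance, $u$, $v$) in which $v$ immediately follows $u$ on the tour of Theorem 2. It is in uniform $\mathsf{TC}^0$. The theorem of Merrill and Sabharwal stated in Section 4.2 gives the transformer. ∎

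### A.5 Proof of Theorem 4

For each member of $\mathcal F$ that is not $\varepsilon$-universal, fix one instance on which it fails. Let $p>0$ be the least probability of these finitely many instances, or $p=1$ if there are none. With probability at least $1-|\mathcal F|(1-p)^m$, all of them appear in the training set. Then every non-universal member is eliminated. The universal members pass every test. ∎

### A.6 Proof of Theorem 5

Given bits $x_1,\dots,x_n$ with $n\ge4$, put $x_0=0$ and $x_{n+1}=1$. Place city $i$ at $i+n^2x_i$ on the first axis. Then $\mathrm{OPT}=2(n^2+n+1)$, and an edge between cities with different bits has length at least $n^2-n-1$. So the bit changes at most $4c$ times along the listed tour.

Constant-depth AND/OR/NOT circuits can locate these boundedly many positions. Together with the first bit of the list, they determine the number of ones, and hence majority and parity. Parity has no polynomial-size constant-depth AND/OR/NOT circuits [29]. ∎
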